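# The Limits of Nonlinear Error Bounds for Active Learning using Submodular Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the error bound of Guillory and Bilmes for active semi-supervised learning can be improved. Their bound is linear in a symmetric submodular measure of label complexity, and they leave open whether a bound of another form does better. The best possible bound is easy to write down, but we show that no efficient learner can approach it. There are functions on $n$ points for which $O(\log^2 n)$ labels guarantee $O(\log^2 n)$ errors, while every learner using $m$ labels and polynomially many function evaluations makes $\Omega(n/m)$ errors, even if it is randomized and adaptive. Against a competitor with $k$ labels, this lower bound survives making the true labels about $\sqrt k$ times simpler. A new algorithm shows that $\sqrt k$ is the right threshold up to logarithmic factors. We also determine, up to logarithmic factors, how much of any given bound can be attained efficiently. Concave bounds lose only constants, whereas optimizing a bound with exponent $p>1$ loses a factor $\tilde\Theta(n^{(p-1)/p^2})$.

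## 1 BACKGROUND

Let $V$ be a set of $n$ points with unknown labels $y\in\{0,1\}^n$, and let $\Gamma$ be a symmetric submodular function on $V$ with $\Gamma(\emptyset)=0$. The complexity of the labels is $\Phi(y)\triangleq\Gamma(\{v:y_v=1\})$. A batch learner chooses a non-empty set $L$, observes $y_L$, and predicts $y'$. Guillory and Bilmes (2011) prove that every $y'$ consistent with $y_L$ satisfies

$$\|y-y'\|^2\le\frac{\Phi(y)+\Phi(y')}{\Psi(L)},\qquad \Psi(L)\triangleq\min_{\emptyset\ne T\subseteq V\setminus L}\frac{\Gamma(T)}{|T|}.\tag{1}$$

They give a greedy method that reaches a target value of $\Psi$ using a logarithmic factor more labels than necessary. It needs only value queries to $\Gamma$. They also show that no other linear bound is better, and leave bounds of other forms open. Their point of comparison is the algorithm of Cesa-Bianchi et al. (2010) for unweighted trees, which competes with every labeled set at every cut size.

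Later work has concentrated on $\Psi$ for graphs. Cohen-Addad et al. (2025) give a resource augmented algorithm and a constant factor hardness result. John et al. (2026) give an $\tilde O(\log^{1.5}n)$ approximation with no extra labels. These results concern the optimization of (1), and do not say whether something stronger can replace it.

We answer this question for general $\Gamma$. Suppose some $k$ labels guarantee fewer than $M$ errors on all labelings up to a given complexity. We give an efficient learner *slack* $\alpha$, meaning that it only has to handle labelings that are $\alpha$ times simpler. There are two thresholds. Constant factors are omitted from the left column.

| Slack $\alpha$ | With polynomially many queries | Result |
|---|---|---|
| below $\sqrt{k/\log n}$ | $m$ labels can leave $\Omega(n/m)$ errors, although $M\le k$ | Theorem 5 |
| above $\sqrt k\log^{7/2}n$ | $O(k\log n)$ labels give $O(kM\log n)$ errors | Theorem 4 |
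| below $\min(k,\sqrt n)/(\beta\log n)$ | a batch of $\Omega(n)$ labels can leave $\beta M$ errors | Corollary 1 |
| above $\min(k,\sqrt n)$ | $O(k\log n)$ labels give fewer than $2M$ errors | Theorems 2, 3 |

Theorems 2 and 6 also give matching upper and lower bounds for each individual form of error bound.

The closest technical work is by Svitkina and Fleischer (2011). They show that submodular sparsest cut and size constrained minimization are hard to approximate within $o(\sqrt{n/\log n})$. Our lower bounds use their method of hiding a random set, which also appears in Goemans et al. (2009). Their results make a nonlinear bound hard to *evaluate*. This does not determine how hard it is to *choose labels*, since a learner need not know the quality of its choice. Indeed, Theorems 3 and 4 get well past the evaluation barrier when $k$ is small.

## 2 ERROR BOUNDS OF ARBITRARY FORM

The function $\Gamma$ is non-negative, and

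$$\Gamma(A\cup B),\ \Gamma(A\cap B),\ \Gamma(A\setminus B),\ \Gamma(A\triangle B)\ \le\ \Gamma(A)+\Gamma(B).\tag{2}$$

The first three inequalities follow directly from submodularity and symmetry. The fourth follows from $\Gamma(A\setminus B)+\Gamma(B\setminus A)\le\Gamma(A)+\Gamma(B)$.

Define the *profile* of $L$ by

$$h_L(r)\triangleq\min\{\Gamma(T):T\subseteq V\setminus L,\ |T|\ge r\},$$

where an empty minimum is $\infty$. For a non-decreasing function $h:\{1,\dots,n-1\}\to\mathbb R_{\ge0}$, we say that $L$ *certifies* $h$ if $h_L\ge h$. The arguments of Guillory and Bilmes extend directly to profiles.

**Theorem 1.** *The bound $h(\|y-y'\|^2)\le\Phi(y)+\Phi(y')$ holds for all distinct $y,y'$ agreeing on $L$ if and only if $L$ certifies $h$.*

*Proof.* The set on which $y$ and $y'$ differ avoids $L$, and by (2) its value is at most $\Phi(y)+\Phi(y')$. For the converse, take $y'=0$ and let $y$ indicate any non-empty $T\subseteq V\setminus L$. $\square$

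The bound (1) is the case $h(r)=\Psi(L)r$, and it can be far from the best. On a complete graph with $k\le n/2$ labels, $\Psi(L)=k$, whereas $h_L(r)\ge rn/2$ for $r\le k$.

For $K>0$ and an integer $1\le M<n$, call $\Gamma$ *$(k,K,M)$-learnable* if some set $L^*$ of at most $k$ points has $h_{L^*}(M)\ge K$. Predicting a consistent $y'$ of least complexity then makes fewer than $M$ errors whenever $\Phi(y)<K/2$.

Up to factors of two, this describes the best deterministic learner, adaptive or not. Suppose a learner with $k$ labels makes fewer than $M/2$ errors whenever $\Phi(y)<K$. The points it requests on $y=0$ must hit every $T$ with $|T|\ge M$ and $\Gamma(T)<K$, so they form such an $L^*$.

A learner has *slack* $\alpha$ if its guarantee applies whenever $\Phi(y)<K/(2\alpha)$. To make fewer than $M'$ errors with slack $\alpha$, it suffices to find $L$ with $h_L(M')\ge K/\alpha$.

Learners are given the parameters $k,K,M$, or $k,h$, and a value oracle for $\Gamma$. In our algorithms, real arithmetic and Gaussian draws have unit cost. Submodular minimization, and hence prediction, takes strongly polynomial time (Schrijver, 2000). Our lower bounds count only queries and labels.

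## 3 APPROXIMATION RESULTS

We first adapt the greedy method of Guillory and Bilmes. For $C\subseteq V$ and $\lambda>0$, let

$$\Delta_{C,\lambda}(L)\triangleq\max_{T\subseteq V\setminus L}\big(|T\cap C|-\Gamma(T)/\lambda\big).$$

This function is non-increasing, takes values in $[0,|C|]$, and is computable by submodular minimization. It is also supermodular: if $T_1,T_2$ are optimal for $L_1,L_2$, then $T_1\cup T_2$ is feasible for $L_1\cap L_2$ and $T_1\cap T_2$ is feasible for $L_1\cup L_2$. We combine several such functions by truncation, as in Krause et al. (2008).

**Lemma 1.** *Let $G_1,\dots,G_N:2^V\to[0,n]$ be non-increasing and supermodular. Suppose some $L^*$ with $|L^*|\le k$ has $G_i(L^*)\le a_i$ for all $i$. The greedy algorithm finds $L$ with $|L|\le\lceil k\ln(2Nn)\rceil$ and $G_i(L)\le a_i+1/2$ for all $i$.*

*Proof.* The function $\sum_i\max(G_i-a_i,0)$ is non-increasing, supermodular, at most $Nn$, and zero at $L^*$. Adding the best point therefore multiplies it by at most $1-1/k$. $\square$

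### 3.1 BOUNDS OF A GIVEN FORM

Given $h$, define

$$\rho(t)\triangleq\frac{h(t)}t,\qquad \rho^*(t)\triangleq\max_{s\le t}\rho(s),\qquad h^\flat(r)\triangleq\min_{r\le t<n}\max\{\rho^*(t),\,r\rho(t)\}.$$

We will see that $h^\flat$ is the part of $h$ that can be attained efficiently. Taking $t=r$ shows $h^\flat\le h$. The two terms in the maximum are at least $h(r)/r$ and $rh(r)/n$, so

$$h^\flat\ge h/\sqrt n.\tag{3}$$

If $\rho$ is non-decreasing, then $h^\flat=h$. This covers every error bound that is an increasing concave function of $\Phi(y)+\Phi(y')$.

**Theorem 2.** *If some set of $k$ points certifies $h$, then in polynomial time we can find $L$ with $|L|=O(k\log n)$ and $h_L(2r-1)\ge h^\flat(r)/4$ for every $r$.*

*Proof.* Let $L^*$ certify $h$, and put $\kappa(v,L)\triangleq\min\{\Gamma(T):v\in T\subseteq V\setminus L\}$. Fewer than $s$ points have $\kappa(v,L^*)<\rho(s)$. Otherwise the union of the minimizing sets for $s$ such points would avoid $L^*$, have size at least $s$, and have value below $h(s)$.

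For each $s$ with $\rho(s)>0$, the function

$$G_s(L)\triangleq\sum_v\Delta_{\{v\},\rho(s)}(L)=\sum_v\max\{1-\kappa(v,L)/\rho(s),\,0\}$$

is therefore at most $s-1$ at $L^*$. Lemma 1 gives $L_1$ with $G_s(L_1)\le s$ for all these $s$. Hence

$$U_s\triangleq\{v:\kappa(v,L_1)<\rho(s)/2\}\quad\text{satisfies}\quad|U_s|\le2s.$$

Next let $C$ range over $V\setminus L_1$ and the sets $U_s$. For each $r\le|C|$, put $\lambda=\min_{r\le t\le|C|}\rho(t)$. If $\lambda>0$, then $\Delta_{C,\lambda}(L^*)\le r-1$. A second application of Lemma 1 gives $L_2$ such that, for all these $C$ and $r$ and every $T$ avoiding $L_2$,

$$\Gamma(T)\ge\lambda\,(|T\cap C|-r+1/2).\tag{4}$$

This also holds when $\lambda=0$. Return $L=L_1\cup L_2$.

Let $T$ avoid $L$, with $|T|\ge2r-1$ and $\Gamma(T)=c$. Let $s$ be the least index with $\rho(s)>4c$, and take $C=U_s$. If there is no such index, take $s=n$ and $C=V\setminus L_1$. In both cases $T\subseteq C$ and $|C|\le2s$.

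By (4), some $t\in[r,|C|]$ has $r\rho(t)\le2c$. If $t\ge s$, then $\rho(t)\ge h(s)/(2s)>2c$, a contradiction. Thus $t<s$ and $\rho^*(t)\le4c$, which gives $h^\flat(r)\le4c$. $\square$

Apply the theorem to the step function that is $0$ below $M$ and $K$ from $M$ on. By (3), slack $4\sqrt n$ suffices for fewer than $2M$ errors. For small $k$ we can do better.

### 3.2 SLACK LINEAR IN THE BUDGET

Every symmetric submodular function has a Gomory–Hu tree, computable in polynomial time (Goemans and Ramakrishnan, 1995). This is a tree on $V$ in which deleting any edge $uv$ leaves two sides that minimize $\Gamma$ among the sets separating $u$ from $v$. That minimum is the weight of the edge. We place labels to split this tree into small components, in the spirit of Cesa-Bianchi et al. (2010).

**Theorem 3.** *If $\Gamma$ is $(k,K,M)$-learnable, then in polynomial time we can find $L$ with $|L|<2k$ and $h_L(2M)\ge K/(4k)$.*

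*Proof.* Put $c=K/(4k)$ and contract all tree edges of weight at least $c$. Every set of value below $c$ is a union of nodes of the contracted tree. A union of nodes with at most $j\ge1$ boundary edges has value below $jc$. This follows from (2), since up to complementation it is the symmetric difference of one side of each boundary edge.

Root the tree. Repeatedly mark a deepest node whose remaining subtree contains at least $M/k$ points, and remove this subtree as a *piece*. Let $L$ contain one point of each of the $m$ marked nodes.

Suppose $m\ge2k$. At least $m-k\ge m/2$ pieces avoid $L^*$, and their boundary sizes sum to at most $2m$. Some $k$ of them therefore have at most $4k$ boundary edges in total. Their union avoids $L^*$, has at least $M$ points, and has value below $K$. This is impossible, so $m<2k$.

Now let $T$ avoid $L$ with $\Gamma(T)<c$. Then $T$ avoids the marked nodes entirely. Deleting these nodes leaves components with fewer than $M/k$ points each. Let $X$ be the union of the components that meet $L^*$. Then $|X|<M$, and $X$ has at most $k+m<3k$ boundary edges. The set $T\setminus X$ avoids $L^*$ and has value below $K$. So $|T\setminus X|<M$ and $|T|<2M$. $\square$

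### 3.3 SQUARE ROOT SLACK

We now look for large sets of small value by perturbing $\Gamma$ with random weights, as Svitkina and Fleischer do for sparsest cut. The new step is to concentrate the weights so that such a set contains only about $k$ of them, whatever its size. Put

$$J=\lceil8\ln(100n)\rceil,\qquad\eta=\frac1{1000J},\qquad\theta=\frac{\eta^{5/2}}{\sqrt k},\qquad c=\frac{\eta\theta K}{32}.$$

For a vector $x$, write $x(S)=\sum_{v\in S}x_v$.

---

**Algorithm 1** Partition $V$ at scale $\lambda$

1. Start with $\mu=0$. For each $v$ in turn, raise $\mu_v$ to the largest multiple of $\eta K/k$ that preserves
$$\mu(Z)\le\lambda|Z|+\Gamma(Z)\quad\text{for all }Z\subseteq V.\tag{5}$$
2. Put $\tau=\theta\lambda/4$. In each round $j=1,\dots,J$, draw independent centered Gaussians $\xi_v$ with standard deviations $\eta\mu_v$. Let $S_j$ maximize $\xi(S)-\tau|S|-\Gamma(S)$.
3. Group the points by their signatures $\{j:v\in S_j\}$, and return the resulting *cells*.

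---

The first two steps consist of submodular minimizations.

In the next three lemmas, $\Gamma$ is $(k,K,M)$-learnable with witness $L^*$. We fix a set $T$ with $\Gamma(T)\le c$ and $|T|\ge kM/\eta$, and assume that $\Lambda\triangleq\lambda|T|$ lies in $(K/2,K]$. Then $c\le\eta\Lambda/16$ and $\lambda M\le\eta\Lambda$. For every $S$ we have

$$\Gamma(S)\le\Gamma(S\cap T)+\Gamma(S\setminus T)\le\Gamma(S)+2c.\tag{6}$$

The second inequality combines $\Gamma(S\cap T)+\Gamma(S\cup T)\le\Gamma(S)+c$ with $\Gamma(S\setminus T)\le\Gamma(S\cup T)+c$.

**Lemma 2.** *We have $\mu(T)\ge(1-4\eta)\Lambda$. Every $Z\subseteq T$ satisfies $\mu(Z)\ge\lambda|Z|-\Gamma(Z)-4\eta\Lambda$. At most $2k/\eta$ points of $T$ have $\mu_v>0$.*

*Proof.* The residual $g(Z)=\lambda|Z|+\Gamma(Z)-\mu(Z)$ is non-negative and submodular. By step 1, every point lies in a set of residual below $\eta K/k$. Taking a union gives $U\supseteq L^*$ with $g(U)\le\eta K\le2\eta\Lambda$. By (6), $g(U\cap T)\le2\eta\Lambda+2c$.

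The set $T\setminus U$ avoids $L^*$, so it has fewer than $M$ points or has value at least $K\ge\Lambda$. In either case

$$\Gamma(U\cap T)\ge\Gamma(T\setminus U)-c\ge\lambda|T\setminus U|-\eta\Lambda-c.$$

Consequently $\mu(T)\ge\mu(U\cap T)\ge(1-3\eta)\Lambda-3c$, which gives the first claim. For the second, subtract $\mu(T\setminus Z)\le\lambda|T\setminus Z|+\Gamma(Z)+c$. For the third, (5) gives $\mu(T)\le\Lambda+c\le2K$. $\square$

We next show that one round selects about half of $T$, almost independently of what happens outside $T$. The Gaussian shift in the proof is a device familiar from the random field Ising model (Aizenman and Wehr, 1990).

**Lemma 3.** *Consider one round, with weights $\xi$ and maximizer $S$. There are random sets $A\subseteq T$ and $O\supseteq A$ such that:*

*(a) $A$ depends only on the weights in $T$, and $O\setminus T$ only on the weights outside $T$;*

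*(b) $\Pr[v\in O]\le1/2$ for every $v$;*

*(c) $|S\setminus O|\le\eta|T|$ and $|A\setminus S|\le\eta|T|$;*

*(d) $\mathbb E\,\Gamma(A)\le2\eta\Lambda$ and $\mathbb E|A|\ge(1/2-13\eta)|T|$.*

*Proof.* We use an exchange inequality. Let $H$ be supermodular and let $a,b$ be vectors. If $X$ maximizes $H-a$ to within $\delta_1$, and $Y$ maximizes $H-b$ to within $\delta_2$, then

$$(b-a)(Y\setminus X)\le\delta_1+\delta_2.\tag{7}$$

To see this, compare $X$ with $X\cup Y$, compare $Y$ with $X\cap Y$, and add.

For $W\in\{T,V\setminus T\}$ and $Z\subseteq W$, let

$$\Gamma_W(Z)\triangleq\tfrac12\big(\Gamma(Z)+\Gamma(W\setminus Z)-\Gamma(W)\big).$$

This function is symmetric and submodular on $W$, and by (2) it lies between $\Gamma(Z)-c$ and $\Gamma(Z)$. By (6), $\Gamma'(Z)\triangleq\Gamma_T(Z\cap T)+\Gamma_{V\setminus T}(Z\setminus T)$ is within $2c$ of $\Gamma(Z)$ for every $Z\subseteq V$.

Let $O$ be the smallest maximizer of $\xi-\Gamma'$. Let $A'$ be the smallest maximizer of $\xi-2\tau|\cdot|-\Gamma'$, and put $A=A'\cap T$. Both problems separate over $T$ and its complement, which proves (a). By (7), $A'\subseteq O$.

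By symmetry, the largest maximizer for $\xi$ is the complement of the smallest maximizer for $-\xi$. Since $\xi$ and $-\xi$ have the same law, a point lies in the smallest maximizer with probability at most $1/2$, and in the largest with probability at least $1/2$. This proves (b).

The set $S$ maximizes $\xi-\tau|\cdot|-\Gamma'$ to within $4c$. So (7) bounds both quantities in (c) by $4c/\tau=\eta K/(2\lambda)\le\eta|T|$.

For (d), let $B\subseteq T$ be the largest maximizer of $\xi-\theta\mu-\Gamma_T$. Measured in standard deviations, the shift $\theta\mu$ on $T$ has Euclidean length at most $(\theta/\eta)\sqrt{2k/\eta}=\sqrt2\,\eta$. Shifting a standard Gaussian vector changes its law by at most half the length of the shift in total variation. Each point of $T$ therefore lies in $B$ with probability at least $1/2-\eta$, and

$$\mathbb E\,\mu(B)\ge(1/2-\eta)\mu(T)\ge(1/2-3\eta)\Lambda.$$

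Comparison with the empty set shows that $\Gamma(A)$ and $\Gamma(B)$ are each at most $\sum_{v\in T}|\xi_v|+c$. This has expectation at most $\eta(\Lambda+c)+c\le2\eta\Lambda$.

Finally, (7) gives $\theta\mu(B\setminus A)\le2\tau|B\setminus A|$, that is, $2\mu(B\setminus A)\le\lambda|B\setminus A|$. With Lemma 2 and (2), this yields $\mu(B\setminus A)\le\Gamma(A)+\Gamma(B)+4\eta\Lambda$. By (5),

$$\lambda|A|\ge\mu(A)-\Gamma(A)\ge\mu(B)-2\Gamma(A)-\Gamma(B)-4\eta\Lambda.$$

Taking expectations proves (d). $\square$

**Lemma 4.** *With probability at least $1/2$, Algorithm 1 returns a cell $C$ with $|C\cap T|\ge|C|/2+2M$.*

*Proof.* Let $A_j,O_j$ be the sets of Lemma 3 for round $j$. Define the exceptional set

$$E\triangleq\bigcup_j\Big[(S_j\setminus O_j)\cup(A_j\setminus S_j)\cup\big((O_j\cap T)\setminus A_j\big)\Big].$$

By (b), (c) and (d), $\mathbb E|E|\le15\eta J|T|$.

Call $u\in T$ *shadowed* if some $v\notin T$ belongs to $O_j$ in every round in which $u\in A_j$. Let $D$ be the set of shadowed points. By (b) and (d), all but $52\eta|T|$ points of $T$ have $\Pr[u\in A_j]\ge1/4$. By (a) and (b), each of these points is shadowed with probability at most $n(7/8)^J\le1/100$. Thus

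$$\mathbb E\big(2|E|+|D|\big)\le(30\eta J+52\eta+1/100)|T|\le|T|/8.$$

Also $\mathbb E\sum_j\Gamma(A_j)\le2\eta JK$. By Markov's inequality, with probability at least $1/2$,

$$2|E|+|D|\le|T|/2\qquad\text{and}\qquad\sum_j\Gamma(A_j)\le K/2.$$

Assume both inequalities hold.

Split $T$ successively by $A_1,\dots,A_J$. Every part at every stage has value at most $c+K/2<K$, so a part avoiding $L^*$ has fewer than $M$ points. In particular, $T$ meets $L^*$. At each stage at most $k$ parts meet $L^*$, and each has at most one child that does not. Hence all but $kJM$ points of $T$ end in parts that meet $L^*$.

Each final part is wholly shadowed or wholly unshadowed. Let $\mathcal P$ consist of the unshadowed final parts that meet $L^*$. For $P\in\mathcal P$, let $C_P$ be the possibly empty cell with signature $\{j:P\subseteq A_j\}$.

A point of $T\setminus E$ lies in $S_j$ exactly when it lies in $A_j$. A point outside $T\cup E$ lies in $S_j$ only if it lies in $O_j$, so it cannot belong to $C_P$ without shadowing $P$. Therefore $C_P\triangle P\subseteq E$. Each point belongs to at most two of these symmetric differences, so

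$$\sum_{P\in\mathcal P}\big(|C_P\cap T|-|C_P\setminus T|\big)\ge\sum_{P\in\mathcal P}|P|-2|E|\ge|T|/2-kJM\ge4kM.$$

Since $|\mathcal P|\le k$, some term is at least $4M$. $\square$

**Theorem 4.** *If $\Gamma$ is $(k,K,M)$-learnable, a randomized polynomial time algorithm finds $L$ with $|L|=O(k\log n)$ such that, with probability at least $1-1/n$,*

$$h_L(M')\ge\Omega\!\left(\frac K{\sqrt k\,\log^{7/2}n}\right),\qquad\text{where } M'=O(kM\log n).$$

*Proof.* For each $\lambda=K/2^i$ with $0\le i\le\lceil\log_2n\rceil$, run Algorithm 1 independently $k+\lceil\log_2n\rceil$ times, and collect all the cells. Every non-empty $C\subseteq V$ satisfies $\Delta_{C,K/|C|}(L^*)\le M-1$. Lemma 1 therefore gives $L$ of size $O(k\log n)$ such that

$$\Gamma(T)\ge\frac K{|C|}\big(|T\cap C|-M\big)\tag{8}$$

for every collected cell $C$ and every $T$ avoiding $L$.

Put $M'=kM/\eta$, and group the sets with $\Gamma(T)\le c$ and $|T|\ge M'$ by their intersections with $L^*$. There are at most $2^k$ groups. By (2), two sets in one group differ in fewer than $M$ points.

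Fix one representative of each group. By Lemma 4 and a union bound, with probability at least $1-1/n$ every representative has a collected cell as in that lemma. Then every member $T$ of every group has a collected cell with $|T\cap C|\ge|C|/2+M$. If $T$ avoided $L$, (8) would give $\Gamma(T)\ge K/2>c$. Hence $h_L(M')\ge c$. $\square$

## 4 NEGATIVE RESULTS

We now show that the slack in these algorithms is necessary. Learners may be randomized. An adaptive learner may interleave label requests and value queries in any order. The hard labeling is fixed in advance and does not depend on the learner's coins.

We use two Chernoff bounds, both valid for a hypergeometric variable $X$ with mean $\nu$ (Hoeffding, 1963):

$$\Pr[|X-\nu|>\sigma]\le2e^{-\sigma^2/(3\nu)}\quad(\sigma\le\nu),\qquad\qquad\Pr[X\ge b]\le2^{-b}\quad(b\ge6\nu).$$

Our first construction symmetrizes a matroid rank function, one of the choices of $\Gamma$ that Guillory and Bilmes propose. Svitkina and Fleischer use a matroid with two equal blocks and rank $n/2$. We make one block small and give it rank $k/2$ regardless of its size. The block is then hard to hit, but $k$ well placed labels determine the labeling up to $k/2$ errors.

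**Theorem 5.** *Let $Q\ge1$, let $k\ge600\ln(16Q)$ be even, and let $1\le m\le n/(8k)$. For every adaptive learner using at most $Q$ queries and $m$ labels, there are an integer valued, $(k,k/4,k/2)$-learnable $\Gamma$ and a labeling $y$ such that*

$$\Phi(y)\le3\sqrt{k\ln(16Q)}\qquad\text{and}\qquad\mathbb E\|y-y'\|^2\ge\frac n{32m}.$$

*Proof.* Set

$$q=\frac k2,\quad\sigma=\big\lceil\sqrt{3q\ln(16Q)}\big\rceil,\quad r=\Big\lfloor\frac n{4m}\Big\rfloor,\quad d=\Big\lfloor\frac{(q-\sigma)n}r\Big\rfloor,\quad b=d-q+2\sigma.$$

The hypotheses give $\sigma\le q/4$ and $4q\le r\le n/4$. It follows that $3q\le d\le n/4$ and $q\le b\le d$. For a uniformly random set $R$ of $r$ points, define

$$F'(S)=\min(|S\cap R|,q)+\min(|S\setminus R|,b),\qquad F(S)=\min(F'(S),d),$$

$$\Gamma_R(S)=F(S)+F(V\setminus S)-d.$$

The function $F$ is the rank function of a truncated partition matroid, and $F(V)=d$. So $\Gamma_R$ is symmetric, submodular and normalized. Moreover,

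$$\Gamma_R(R)=q+b-d=2\sigma\le3\sqrt{k\ln(16Q)}.$$

We first show that $\Gamma_R$ is learnable. Let $L^*$ contain $q$ points of $R$ and $q$ other points. Suppose $T$ avoids $L^*$, with $i=|T\cap R|$ and $j=|T\setminus R|$. Using $F\ge F'-2\sigma$, $r\ge2q$ and $n-r\ge2b$, we get

$$\begin{aligned}\Gamma_R(T)&\ge\min(i,\,r-i,\,q)+\min(j,\,n-r-j,\,b)-2\sigma\\&\ge\min(i,q)+\min(j,q)-2\sigma.\end{aligned}$$

Thus $h_{L^*}(q)\ge q-2\sigma\ge k/4$.

We now show that $R$ is hidden. Fix $S$, and choose a set $S'$ of $d$ points that contains $S$ or is contained in it. If $q-2\sigma\le|S'\cap R|\le q$, then $S'$ is a base of the matroid and $F(S)=\min(|S|,d)$. The integer $|S'\cap R|$ has mean in $(q-\sigma-1,\,q-\sigma]$. The condition therefore fails with probability at most $2e^{-\sigma^2/(3q)}\le1/(8Q)$.

Apply this to both $S$ and $V\setminus S$. With probability at least $1-1/(4Q)$, the value $\Gamma_R(S)$ equals

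$$\Gamma_0(S)\triangleq\min(|S|,\,n-|S|,\,d).$$

Fix the learner's coins and run it on $\Gamma_0$ with all labels zero. This run does not depend on $R$. Some query distinguishes $\Gamma_R$ from $\Gamma_0$ with probability at most $1/4$. Some requested point lies in $R$ with probability at most $mr/n\le1/4$.

If neither happens, the learner makes the same prediction on $(\Gamma_R,0)$ and on $(\Gamma_R,\mathbf 1_R)$, and its two errors sum to at least $r$. By averaging, some $R$ and some $y\in\{0,\mathbf 1_R\}$ give expected error at least $r/4\ge n/(32m)$. $\square$

For polynomial $Q$, the theorem rules out any slack below a constant times $\sqrt{k/\log n}$, unless the product of labels and errors is $\Omega(n)$. By Theorem 4, a polylogarithmic factor more slack makes both quantities polynomial in $k$ and $\log n$ on these instances. Taking $k=\Theta(\log^2n)$ gives the statement in the abstract.

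The rate $n/m$ is essentially that of passive learning. A learnable $\Gamma$ has at most $2^kn^M$ labelings with $\Phi(y)<K/2$. By a union bound, $m$ uniformly random labels give $O(n(k+M\log n)/m)$ errors with high probability. So when $k$ is polylogarithmic, efficient active learning gains only a polylogarithmic factor on our instances.

We next show that $h^\flat$ cannot be improved for any $h$. The function $f_R$ below is the monotone function used by Svitkina and Fleischer (2011) and Goemans et al. (2009), with parameters fitted to $h$.

**Theorem 6.** *Let $r\le t<n$ and $h(t)>0$, and put*

$$\phi=12\,r\rho(t)+\rho^*(t)\log_2(100Q).$$

*Consider a batch learner with at most $t/4$ labels, or an adaptive learner with at most $t/(4r)$ labels, that makes at most $Q$ queries. There are a function $\Gamma$ for which $r+1$ points certify $h$, and a labeling $y$ with $\Phi(y)\le\phi$, such that the expected error is at least $r/3$.*

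*In the batch case, there is also such a $\Gamma$ for which the selected set has $h_L(\lceil r/2\rceil)\le\phi$ with probability at least $0.49$.*

*Proof.* Fix a point $o$ and a set $X\subseteq V\setminus\{o\}$ of size $t$. Put $w=\rho^*(t)$, $d=h(t)/w\in[1,t]$, and $b=\phi/w$. For a uniformly random $R\subseteq X$ of size $r$, define

$$f_R(S)=\min\{d,\ \min(|S\cap R|,b)+|S\setminus R|\},\qquad S\subseteq X.$$

For sets $S$ avoiding $o$, let

$$\Gamma_R(S)=wf_R(S\cap X)+h(n-1)\,|S\setminus X|,$$

and extend $\Gamma_R$ to the remaining sets by symmetry. On sets avoiding $o$ it is monotone and submodular. For $o\notin A$ and $o\in B$, monotonicity gives $\Gamma_R(A\cap B)\le\Gamma_R(A)$ and $\Gamma_R(A\cup B)\le\Gamma_R(B)$. So $\Gamma_R$ is submodular on $V$.

The set $R\cup\{o\}$ certifies $h$. Indeed, a set $T$ avoiding it either contains a point outside $X$ and has value at least $h(n-1)$, or has value $\min(w|T|,h(t))\ge h(|T|)$. On the other hand, every subset of $R$ has value at most $\phi$.

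Let $\Gamma_0$ be obtained by replacing $f_R(S)$ with $\min(|S|,d)$. For fixed $S\subseteq X$, choose $S'\subseteq S$ of size $\min(|S|,\lceil d\rceil)$. If $|S'\cap R|\le b$, then $f_R(S)=\min(|S|,d)$. The mean of $|S'\cap R|$ is at most $2dr/t\le b/6$, so this condition fails with probability at most $2^{-b}\le1/(100Q)$. Consider the run on $\Gamma_0$ with all labels zero. With probability at least $0.99$, none of its queries distinguishes $\Gamma_R$ from $\Gamma_0$.

Let $y$ indicate a uniformly random subset of $R$. In the batch case, the set $L_0$ selected on $\Gamma_0$ has $\mathbb E|R\cap L_0|\le r/4$, and $L=L_0$ with probability at least $0.99$. Hence $\mathbb E|R\setminus L|\ge0.74r$. Each point of $R\setminus L$ is mispredicted with probability $1/2$. By Markov's inequality, we also have $|R\setminus L|\ge r/2$ with probability at least $0.49$.

In the adaptive case, with probability at least $0.74$ the run on $\Gamma_0$ neither distinguishes the functions nor requests a point of $R$. The prediction then does not depend on $y$, and makes at least $r/2$ errors in expectation. Averaging over $R$ and $y$ completes the proof. $\square$

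Take $t$ to attain the minimum in the definition of $h^\flat(r)$, and let $Q$ be polynomial. Then $\phi=O(h^\flat(r)\log n)$ and $t/r\ge h(r)/h^\flat(r)$. Theorem 2 achieves fewer than $2r$ errors for $\Phi(y)<h^\flat(r)/8$. Theorem 6 forces $r/3$ errors at $O(\log n)$ times that complexity, unless the batch is enlarged by a factor $\Omega(h(r)/h^\flat(r))$. Two cases are of particular interest.

**Corollary 1.** *Let $\beta\ge1$ be an integer. A batch learner that uses polynomially many queries and at most $(n-1)/4$ labels, and has expected error below $\beta M$ on every $(k,K,M)$-learnable function, needs slack $\Omega\big(\min(k,\sqrt n)/(\beta\log n)\big)$.*

*Proof.* Let $M=\lfloor\min(k-1,\sqrt{n-1})/(3\beta)\rfloor$. The claim is trivial if $M=0$. Otherwise apply Theorem 6 to the step function of height $K$ at $M$, with $r=3\beta M$ and $t=n-1$. Both $\rho^*(t)$ and $r\rho(t)$ are at most $K/M$, so $\phi=O(K\log n/M)$. $\square$

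Replacing $|T|$ by $|T|^{1/p}$ in the definition of $\Psi$ gives a function $\Psi_p$. By Theorem 1, the error is then at most $\big((\Phi(y)+\Phi(y'))/\Psi_p(L)\big)^p$.

**Corollary 2.** *Fix $p>1$, and suppose some $k$ points have $\Psi_p\ge\lambda$. In polynomial time we can find $O(k\log n)$ points with $\Psi_p\ge\lambda n^{-(p-1)/p^2}/8$. No algorithm making polynomially many queries improves this value by a factor $\omega(\log n)$ with probability $2/3$, even using $(n-1)/4$ labels when $k=O(n^{1-1/p})$.*

*Proof.* For $h(r)=\lambda r^{1/p}$ we have

$$h^\flat(r)=\lambda\max\{1,\ r(n-1)^{1/p-1}\}\ge h(r)\,n^{-(p-1)/p^2},$$

since $\max(1,x)\ge x^{1/p}$. Theorem 2 gives the first claim.

For the second, apply Theorem 6 with $t=n-1$ and $r=\lceil t^{1-1/p}\rceil$. Then $\phi=O(\lambda\log n)$, and $\Psi_p(L)\le\phi/(r/2)^{1/p}$ with probability at least $0.49$. $\square$

For fixed $p\le1$, Theorem 2 loses only a constant factor. The exponent in (1) is therefore the largest that can be optimized without a polynomial loss.

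## 5 OPEN PROBLEMS

For slack $\alpha$ between $\sqrt k\log^{7/2}n$ and $k\le\sqrt n$, we have not determined the best error ratio. It is at least $\Omega(k/(\alpha\log n))$ and at most $O(k\log n)$. The logarithmic factors in both thresholds also remain open.

Our lower bounds concern functions given by a value oracle. They do not apply to explicitly given graphs or hypergraphs. It would be interesting to know whether $h^\flat$ is also the limit for hypergraph cuts under a standard hardness assumption.
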